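# On the Height of Loss Barriers Between Low-Rank Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank training saves memory, and it has been argued to improve the optimization landscape as well. Liu et al. (2025) state that rank-$r$ networks have no projected spurious local minima once the width $w$ reaches $2r$. We show that this is false and find a sharp replacement. Suppose that the weights have spectral norm at most one, the inputs have mean square at most one, and the activation is 1-Lipschitz and vanishes at zero. Then any two rank-$r$ networks with $l$ hidden layers are joined by a path of rank at most $2r$ on which the root mean squared error rises by at most $20l\sqrt{r/w}$. Our main result is a matching lower bound for one hidden ReLU layer with vector outputs. For fixed $k$, large $r$ and $2r\le w\le r^k$, we construct a finite dataset and a rank-$r$ local minimum behind a barrier of height $\Omega_k(\sqrt{r/w})$. The bound holds for all continuous paths, whatever their rank or norm. Finally, for ReLU networks and $r\ge2$, the path rank $2r$ is optimal: at rank $2r-1$ the worst-case barrier does not vanish as the width grows, at any depth.

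## 1 Introduction

Memory is a principal constraint in training large language models, and low-rank methods are a common response. LoRA (Hu et al., 2022) trains a low-rank update to each weight matrix, while GaLore (Zhao et al., 2024) projects each gradient onto a low-dimensional subspace.

Liu et al. (2025) explain the success of gradient projection through the loss landscape. They ask whether a low-rank local minimum can reach a low-rank global minimum along a nonincreasing path that may leave the low-rank set. Their Theorem 4.9 states that it always can when $w\ge2r$. The known guarantees for general networks need a width that grows with the sample size, so this would be a large benefit of low rank.

The proof has a gap. Their Lemma A.11 bounds the rank of an activation matrix by the rank of its preactivation matrix. However, ReLU sends the rank-one matrix $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to the identity. This leaves open whether the ratio of rank to width controls the landscape in any sense.

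We show that it controls the height of the barriers. Our contributions are as follows. First, for normalized weights and inputs, we bound the barrier between rank-$r$ networks by $20l\sqrt{r/w}$, for every sample size and input dimension. Second, we prove that the order $\sqrt{r/w}$ is attained at an actual local minimum, for one hidden ReLU layer and width polynomial in $r$. In particular, at any fixed ratio $w/r\ge2$ there are barriers whose height stays bounded below as $r\to\infty$. Finally, we show that for $r\ge2$ extra width cannot compensate for a path rank below $2r$.

## 2 Background

### 2.1 Neural Network

We consider networks
$$g_\Theta(x)=\Theta^l\sigma(\Theta^{l-1}\cdots\sigma(\Theta^0x))$$
from $\mathbb R^d$ to $\mathbb R^m$ with $l\ge1$ hidden layers, the narrowest of which has width $w$. The activation $\sigma$ acts entrywise, is 1-Lipschitz, and satisfies $\sigma(0)=0$. We write $|\cdot|$ for Euclidean norms and $\|A\|$ for the spectral norm.

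Let $\mathcal M$ be the whole parameter space. Let $\mathcal M_r$ be the subset on which every $\Theta^j$ has rank at most $r$. Let $\mathcal B_r\subset\mathcal M_r$ be the subset on which also $\|\Theta^j\|\le1$ for all $j$.

A dataset $(x_i,y_i)_{i\le n}$ is *normalized* if $\frac1n\sum_i|x_i|^2\le1$. The loss is
$$L(\Theta)=\Big(\frac1n\sum_i|g_\Theta(x_i)-y_i|^2\Big)^{1/2}.$$
It has the same local minima and the same nonincreasing paths as the square loss.

### 2.2 Projected Spurious Local Minima

We use Definition 4.8 of Liu et al. (2025), taking their low-rank parameter set to be $\mathcal M_r$, as their proof does.

**Definition 2.1.** A local minimum $\Theta\in\mathcal M_r$ is a *projected spurious local minimum* if no continuous path in $\mathcal M$ with nonincreasing loss leads from $\Theta$ to a minimizer of $L$ over $\mathcal M_r$.

**Definition 2.2.** The *barrier* between $\Theta$ and $\Gamma$ at path rank $\rho$ is
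$$\operatorname{bar}_\rho(\Theta,\Gamma)=\inf_h\max_{t\in[0,1]}L(h(t))-\max\{L(\Theta),L(\Gamma)\},$$
where $h$ ranges over continuous paths in $\mathcal M_\rho$ from $\Theta$ to $\Gamma$. We write $\operatorname{bar}_\infty$ when all paths in $\mathcal M$ are allowed.

Norm bounds on the endpoints fix the scale of the loss. We never bound the norms along a path.

## 3 Related Work

**Theory of low-rank adaptation.** Jang et al. (2024) exclude spurious local minima of LoRA in the linearized regime when the rank is of order the square root of the sample size. Zhang et al. (2026) give rank conditions under a restricted isometry assumption. We study the nonlinear network on arbitrary data.

**Upper bounds on barriers.** Spurious valleys disappear when the width is large relative to the sample size (Venturi et al., 2019; Nguyen, 2019; Lederer, 2020). For regularized shallow networks, Freeman & Bruna (2017) prove an energy gap of $O(w^{-1/d})$, and Baturin (2026) derives barrier bounds from approximation rates. Kuditipudi et al. (2019) connect deep networks that are stable under dropout. Our upper bound uses their path, which also resembles Lederer's block construction. We add the observation that low rank supplies the stability.

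**Lower bounds.** Safran & Shamir (2018) certify spurious local minima of ReLU networks. Venturi et al. (2019) construct spurious valleys at every width, and Kuditipudi et al. (2019) construct disconnected sets of global minima. Zimmermann et al. (2026) give spurious minima that survive overparameterization. These results do not give a rate for the height at fixed norms. The lower bounds of Ferbach et al. (2024) concern linear interpolation after neuron alignment. We know of no earlier bound that is sharp in rank and width and covers all continuous paths.

**Identification of neurons.** We use Hermite expansions, as in Ge et al. (2018), and test functions that detect a missing neuron, as in Zhou et al. (2021). Our setting requires a version that tolerates constant relative error and unbounded weights, with constants independent of the dimension. Lemma A.3 provides it.

## 4 Analysis

We first give the upper bound, and then show that neither its rate nor its path rank can be improved. The proofs are in Appendix A.

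### 4.1 Low Rank Bounds the Barrier

**Theorem 4.1.** *For every normalized dataset and all $\Theta,\Gamma\in\mathcal B_r$,*
$$\operatorname{bar}_{2r}(\Theta,\Gamma)\le20\,l\sqrt{r/w}.$$

A matrix of rank $r$ and norm one has few long columns. Half of the neurons in each layer can therefore be removed at small cost, after which the two networks fit side by side.

### 4.2 Spurious Minima Attain the Bound

**Theorem 4.2.** *For every integer $k\ge2$ there are $c>0$ and $r_0$ with the following property. Let $r\ge r_0$ and $2r\le w\le r^k$. There are a finite normalized dataset with $d\le2r$ and $m\le r$, and ReLU networks $\Theta,\Gamma\in\mathcal B_r$ with one hidden layer of width $w$, such that:*

1. *$L(\Gamma)=0$;*
2. *$\Theta$ is a local minimum of $L$ on all of $\mathcal M$;*
3. *every $\Gamma'\in\mathcal M$ with $L(\Gamma')=0$ satisfies $\operatorname{bar}_\infty(\Theta,\Gamma')\ge c\sqrt{r/w}$.*

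*In particular, $\Theta$ is a projected spurious local minimum.*

The two networks compute the same function of two different groups of input coordinates. The data make these groups nearly interchangeable, but match their neurons differently on different parts of the dataset. The matchings are built from an expander graph. Any path has to pass through a network that has transferred only some of its neurons, and such a network misses a constant fraction of the required features.

The main difficulty is that a path may use very large weights that cancel. We show that most neurons of the target must nevertheless have a nearby neuron in the approximating network. A missing neuron is either detected by a polynomial of bounded degree, or approximately spanned by a small random set of neurons with substantial probability. A dimension count makes the second case rare.

### 4.3 Path Rank $2r$ Is Necessary

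**Theorem 4.3.** *Let $r\ge2$ and $0<\delta<1/2$. There are $c>0$ and $w_0$, depending only on $r$ and $\delta$, with the following property. Take any ReLU architecture with $d=2r$, $m=1$, $l\ge1$ and $w\ge w_0$. There are a finite normalized dataset with labels $\pm c$ and networks $\Theta,\Gamma\in\mathcal B_r$ of loss at most $\delta c$ such that every path from $\Theta$ to $\Gamma$ in $\mathcal M_{2r-1}$ reaches loss at least $(1-\delta)c$.*

The zero network has loss $c$. So a path of rank $2r-1$ must give up almost all predictive power, however wide the network is.

### 4.4 Discussion

For one hidden layer, and in the range of Theorem 4.2, the width needed to guarantee barriers of height at most $\varepsilon$ is of order $r/\varepsilon^2$. The number $2r$ is an exact threshold, but for the rank of the path rather than for the width.

For fixed $r$, ReLU layers can be sparsified faster than $w^{-1/2}$ (Siegel, 2023). We therefore do not expect Theorem 4.2 to hold without some upper restriction on $w$.

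## 5 Conclusion

Low rank does not remove spurious local minima at width $2r$, or at any width polynomial in $r$. For normalized networks it bounds the barriers by $O(l\sqrt{r/w})$ along paths of rank $2r$. The rate is optimal for one hidden layer at polynomial widths, and the path rank is optimal at every depth for $r\ge2$.

**Limitations:** We do not determine the optimal dependence on depth. The lower bounds use constructed datasets whose size we do not quantify, and their constants are small. The results concern the landscape and make no claim about the trajectories or empirical performance of GaLore.

## A Details of the Proofs

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $A$ have $p$ columns, rank at most $r$ and $\|A\|\le1$. For any $h_1,\dots,h_n\in\mathbb R^p$ there is a diagonal matrix $D$ with at most $p/2$ nonzero entries such that*
$$\sum_i|A(D-I)h_i|^2\le\frac{100r}{p}\sum_i|h_i|^2.$$

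*Proof.* Since $\|A\|_F^2\le r$, at most $p/4$ columns have squared norm above $4r/p$. Set $D_{jj}=1$ for those columns. Choose the other entries independently, equal to $12$ with probability $1/12$ and to $0$ otherwise. They have mean $1$ and variance $11$, so the left side has expectation at most $(44r/p)\sum_i|h_i|^2$.

By Markov's inequality, the required estimate fails with probability at most $0.44$. More than $p/4$ of the random entries are nonzero with probability at most $1/3$. Some outcome avoids both events. ∎

Put $\varepsilon=10\sqrt{r/w}$. If $l\varepsilon>1$, scale the last layer of $\Theta$ to zero, interpolate the other layers to those of $\Gamma$, and scale up the last layer of $\Gamma$. Both networks have outputs of root mean square at most one, so the barrier is at most one. Assume from now on that $l\varepsilon\le1$.

**Step 1: Pruning.** For $j=1,\dots,l$ in order, apply Lemma A.1 to $\Theta^j$ and the current activations of layer $j$. Move $\Theta^j$ linearly to $\Theta^jD$. The rank stays at most $r$.

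By induction, these activations have root mean square at most $(1+\varepsilon)^{j-1}$. The later layers are still 1-Lipschitz. Hence the output always stays within $(1+\varepsilon)^l-1\le2l\varepsilon$ of its initial value, in root mean square. Do the same for $\Gamma$. In each layer of each network, at most half of the neurons are now *live*, meaning that their outgoing column is nonzero.

**Step 2: Making the live sets disjoint.** In each layer, there are at least as many positions dead in both networks as positions live in both. We move each conflicting neuron of $\Gamma$ to such a free position. First interpolate the incoming row of the free position to the row of that neuron, and then transfer the outgoing column linearly. Afterwards, scale the incoming rows of all dead neurons to zero in both networks. These moves preserve the outputs and the rank bound. Call the results $\tilde\Theta$ and $\tilde\Gamma$.

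**Step 3: Interpolation.** For all $j<l$, move $\tilde\Theta^j$ linearly to $\tilde\Theta^j+\tilde\Gamma^j$. The live sets are disjoint, so the output does not change. Interpolate the last layer from $\tilde\Theta^l$ to $\tilde\Gamma^l$, and then scale away the $\tilde\Theta^j$. All ranks are at most $2r$. The output is always a convex combination of $g_{\tilde\Theta}$ and $g_{\tilde\Gamma}$, so the loss is at most $\max\{L(\Theta),L(\Gamma)\}+2l\varepsilon$. ∎

### A.2 Proof of Theorem 4.2

Here $\sigma$ is ReLU. Put $q=k+1\ge3$. Let $\lambda$ be an integer that is sufficiently large in terms of $q$, and set
$$\gamma=\lambda^{-3/2},\qquad B=\lceil4q/\gamma^2\rceil .$$
The letter $C$ and the notation $O(\cdot)$ denote constants that depend only on $q$, and not on $\lambda$. We take $r$ large after fixing $\lambda$.

#### A.2.1 The target function

Let $K=\lceil B(w/r)^{1/(q-1)}\rceil$. Let $m$ be the largest even integer for which
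$$N:=3m\lambda B(2K)^{q-1}\quad\text{satisfies}\quad N+4m\le w.$$
Then $m\ge c_1r$ for some $c_1=c_1(q,\lambda)>0$. Since $4m/N\le1/B$, for large $r$ we have
$$N+4m\le w\le(1+\gamma)N.\tag{1}$$

There is an absolute constant $h_0>0$ such that, for all large even $m$, some 3-regular graph on $[m]$ has at least $h_0|U|$ edges leaving every vertex set $U$ with $|U|\le m/2$ (Bollobás, 1988). Fix such a graph and orient its edges.

Let $I_1=\{\text{edges}\}\times\mathbb Z_{2\lambda}\times[B]$. Represent $\mathbb Z_{2\lambda}$ by $-\lambda<t\le\lambda$. To the index $i=((c,c'),t,b)$ assign the *value*
$$a(i)=(1-|t|/\lambda)e_c+(|t|/\lambda)e_{c'}\in\mathbb R^m.$$
Let $I_2,\dots,I_q$ be disjoint copies of $\{\pm1\}\times[K]$. The first component of an index in these sets is its *sign*.

Put $V=\bigoplus_j\mathbb R^{I_j}$. We have $2m\le|I_1|\le r/4$ and $K=o(r)$. Hence, for large $r$,
$$\dim V+2m\le r.\tag{2}$$

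A *site* is an element $s$ of $S=I_1\times\dots\times I_q$, so there are $N$ sites. Define
$$u_s=\frac{e_{s_1}+\dots+e_{s_q}}{\sqrt q},\qquad a_s=a(s_1)\prod_{j\ge2}\operatorname{sign}(s_j),\qquad f(z)=\sum_sa_s\,\sigma(u_s\cdot z).$$
Then $\frac12\le|a_s|^2\le1$, and $0\le u_s\cdot u_{s'}\le1-1/q$ for $s\ne s'$. There are at least two signed indices, so $\sum_sa_su_s^\top=0$. Therefore $f$ is even.

We use the following orthogonal maps of $V$.

- The group $G$ is generated by $-I$ and the coordinate permutations that preserve blocks, values and signs. It preserves $f$, and every coordinate orbit has at least $B$ elements.
- The shift $R$ sends $t$ to $t+1$ in $I_1$.
- The flip $F$ negates the block $\mathbb R^{I_1}$.

The elements of $G$ and the shift $R$ permute the sites, through $Tu_s=\pm u_{Ts}$.

Let $\|\cdot\|_2$ be the $L^2$ norm under the standard Gaussian measure on $V$. We claim that
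$$\|f\circ R^\top-f\|_2^2\le N/\lambda^2.\tag{3}$$
The difference has coefficients $b_s=a_{R^{-1}s}-a_s$, with $|b_s|^2=2/\lambda^2$. They sum to zero over any one index when the others are fixed. Expand $\sigma(u_s\cdot z)$ in its Hoeffding decomposition in the variables $z_{s_1},\dots,z_{s_q}$. Every component that omits a variable cancels in the sum over $s$. The remaining components are orthogonal for distinct sites and have second moment at most $1/2$. This proves (3).

#### A.2.2 Locating the neurons of an approximating network

For $v\in V$ with blocks $v^{(1)},\dots,v^{(q)}$, let
$$\xi(v)=v\otimes v^{(1)}\otimes\dots\otimes v^{(q)},\qquad \xi_s=u_s\otimes e_{s_1}\otimes\dots\otimes e_{s_q}.$$
The tensor $\xi(v)$ is an orthogonal projection of $v^{\otimes(q+1)}$. The $\xi_s$ are orthonormal, and $\xi(u_s)=q^{-q/2}\xi_s$.

Consider a network $g(z)=\sum_ic_i\sigma(v_i\cdot z)$ with at most $w$ neurons and arbitrary $c_i\in\mathbb R^m$. For a set $P$ of neurons, let $W_P=\operatorname{span}\{\xi(v_i):i\in P\}$. By orthonormality,
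$$\sum_s|\operatorname{proj}_{W_P}\xi_s|^2\le|P|.\tag{4}$$
Call $s$ *$(p,\eta)$-separated* if the neurons can be partitioned into $p$ sets $P$, possibly empty, each with $\operatorname{dist}(\xi_s,W_P)\ge\eta$.

Let $X_1,X_2,\dots$ be finite sets that become equidistributed on the sphere of radius $\sqrt{\dim V}$. Choose them to avoid the hyperplanes $(Tu_s)^\perp$ for all $s$ and all $T\in G\cup\{R,F\}$. Write $\|h\|_X^2$ for the average of $|h|^2$ over $X$. For 1-homogeneous $h$, the average of $|h|^2$ over this sphere equals $\|h\|_2^2$.

**Lemma A.2.** *There is $c_2=c_2(q,p,\eta)>0$ such that, for all large $j$, every network $g$ as above satisfies*
$$\|g-f\|_{X_j}^2\ge c_2\,\#\{(p,\eta)\text{-separated sites}\}.$$

*Proof.* **Step 1: A polynomial certificate.** Delete the neurons with $v_i=0$ and normalize the others to $|v_i|=1$. Let $S_0$ be a set of separated sites. For $s\in S_0$, choose unit tensors $\nu_{s,1},\dots,\nu_{s,p}$, orthogonal to the respective spaces $W_P$, with $\langle\nu_{s,j},\xi_s\rangle\ge\eta$. Define
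$$\varphi(v)=\sum_{s\in S_0}a_s\,\langle\xi_s,\xi(v)\rangle^2\prod_{j=1}^p\langle\nu_{s,j},\xi(v)\rangle^2 .$$
This polynomial has even degree $D=2(p+1)(q+1)$, and it vanishes together with its gradient at every $v_i$. It is the contraction of $v^{\otimes D}$ with the tensor
$$\Psi=\sum_{s\in S_0}a_s\otimes\xi_s^{\otimes2}\otimes\bigotimes_j\nu_{s,j}^{\otimes2}.$$
The summands are orthogonal, so $|\Psi|^2\le|S_0|$.

Let $\psi(z)\in\mathbb R^m$ be the contraction of $\Psi$ with the Hermite tensor $\mathrm{He}_D(z)$. Hermite orthogonality and Gaussian integration by parts give
$$\|\psi\|_2^2\le D!\,|S_0|,\qquad \mathbb E[\sigma(v\cdot z)\psi(z)]=\frac{\mathrm{He}_{D-2}(0)}{\sqrt{2\pi}}\,|v|^{1-D}\varphi(v).$$
Here $\mathrm{He}_{D-2}(0)\ne0$ because $D$ is even. Differentiating the second identity at each $v_i$ shows that $\psi$ is orthogonal to the finite-dimensional space
$$E=\Big\{z\mapsto\sum_i\mathbf 1[v_i\cdot z>0]\,M_iz\ :\ M_i:V\to\mathbb R^m\text{ linear}\Big\}.$$

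On the other hand, $\varphi(u_s)=0$ for $s\notin S_0$, while $a_s\cdot\varphi(u_s)\ge\frac12q^{-q(p+1)}\eta^{2p}$ for $s\in S_0$. Thus $|\langle f,\psi\rangle|$ is at least a positive constant times $|S_0|$. By Cauchy–Schwarz, for a suitable $c_2(q,p,\eta)$,
$$\|h-f\|_2^2\ge2c_2|S_0|\qquad\text{for all }h\in E.\tag{5}$$

**Step 2: Finite data.** Suppose that networks $g_j$ violate the lemma for infinitely many $j$. Pass to a subsequence on which the number of neurons, the set $S_0$ of separated sites and their partitions are fixed, and the unit directions converge to limits $v_i$. The condition $\operatorname{dist}(\xi_s,W_P)<\eta$ is open in the directions. So the sites of $S_0$ remain separated in the limit, and (5) holds for the space $E$ of the limiting directions.

Let $Z_\beta=\{z:|v_i\cdot z|\ge\beta\text{ for all }i\}$. Regard $E+\mathbb Rf$ as a space of functions off the hyperplanes $v_i^\perp$. On this finite-dimensional space, the quadratic forms $\|h\mathbf 1_{Z_\beta}\|_{X_j}^2$ converge to the positive definite form $\|h\|_2^2$, as $j\to\infty$ and then $\beta\to0$. For a small fixed $\beta$ and all large $j$, they are therefore at least $\frac12\|h\|_2^2$.

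For large $j$, the network $g_j$ agrees on $X_j\cap Z_\beta$ with an element of $E$. Hence $\|g_j-f\|_{X_j}^2\ge c_2|S_0|$, a contradiction. ∎

Put $J=\lceil16/\gamma^2\rceil$. Fix $X=X_j$ with $j$ so large that:

- Lemma A.2 holds for $(p,\eta)=(3J,\gamma)$ and for $(p,\eta)=(3,\frac12)$;
- $\|f\circ R^\top-f\|_X^2\le2N/\lambda^2$, which is possible by (3);
- every coordinate has mean square at most $2$ on $X$.

A vector $v$ *occupies* $s$ if $\operatorname{dist}(v,\mathbb Ru_s)<\gamma|v|$. It occupies at most one site. A site is *vacant* if no $v_i$ occupies it, and a neuron is *idle* if it occupies no site.

**Lemma A.3.** *There is $C_*=C_*(q,\gamma)\ge1$ such that every network $g$ with at most $w$ neurons leaves at most $\gamma N+C_*\|g-f\|_X^2$ sites vacant.*

*Proof.* By Lemma A.2, it suffices to show that at most $\gamma N$ vacant sites fail to be $(3J,\gamma)$-separated. Fix such a site $s$. Call a set $P$ of neurons *heavy* if $\operatorname{dist}(\xi_s,W_P)<\gamma$, and *light* otherwise. Supersets of heavy sets are heavy.

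If $\xi(v)\ne0$, the angle between the lines through $\xi(v)$ and $\xi_s$ is at least the angle between the lines through $v$ and $u_s$. Since $s$ is vacant, all singletons are light.

Call $P$ *doubly heavy* if $P\cap[1,i]$ and $P\cap(i,w]$ are both heavy for some $i$. A set that is not doubly heavy is a union of three light sets. Indeed, if it is heavy, take the first $i$ for which $P\cap[1,i]$ is heavy. Then split $P$ into the elements before $i$, the element $i$, and the elements after $i$.

Since $s$ is not separated, every coloring of the neurons with $J$ colors has a doubly heavy class. Color uniformly at random, and let $P$ be the first class. Then
$$\frac1J\le\Pr[P\text{ is doubly heavy}]\le\Pr[P\text{ is heavy}]^2.$$
The second inequality is an elementary case of that of van den Berg & Kesten (1985). To see it, condition on the first $i$ for which $P\cap[1,i]$ is heavy. The set $P\cap(i,w]$ is independent of this event, and it is heavy with probability at most $\Pr[P\text{ is heavy}]$.

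So $P$ is heavy for each site under consideration with probability at least $J^{-1/2}$. By (4), $P$ is heavy for at most $2|P|$ sites, and $\mathbb E|P|\le w/J$. The number of these sites is therefore at most $2w/\sqrt J\le\gamma N$. ∎

#### A.2.3 A sublevel set with two sides

We now take inputs $(x',x'',x^+,x^-)\in V\times V\times\mathbb R^m\times\mathbb R^m$. Define
$$g_\Gamma=f(x')+\operatorname{abs}(x^+)-\operatorname{abs}(x^-),\qquad g_\Theta=f(x''),$$
where $\operatorname{abs}$ acts entrywise. These networks use $N+4m$ and $N$ neurons. We bring both to width $w$ by splitting one neuron into identical copies. Both lie in $\mathcal M_r$ by (2).

For $T\in G\cup\{R,F\}$, *piece $T$* consists of the inputs $(z,T^\top z,0,0)$, $z\in X$, with labels $f(z)$. A neuron with weights $(u',u'')$ on $(x',x'')$ acts on this piece through the vector $u'+Tu''$. For any network $\Phi$ of width $w$, let $\mathcal E_T(\Phi)$ be its mean squared error on piece $T$, divided by $N$. Set
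$$Q=\operatorname*{avg}_{T\in G}\mathcal E_T+\omega\,\mathcal E_R+\omega'\mathcal E_F,\qquad\omega=1/C_* .$$
We have $\mathcal E_T(\Theta)=0$ for $T\in G$ and $\mathcal E_R(\Theta)\le2/\lambda^2$. Choose $\omega'\in(0,1]$ so small that
$$Q(\Theta)\le3\omega/\lambda^2.\tag{6}$$

Normalize each nonzero pair $(u',u'')$ to unit length. Let $A'(\Phi)$ be the set of sites $s$ for which some neuron is at distance less than $C_0\gamma$ from $\pm(u_s,0)$. Define $A''(\Phi)$ in the same way with $\pm(0,u_s)$. We call such neurons *witnesses*. The absolute constant $C_0$ is fixed in Step 1 below. A neuron witnesses at most one membership, so $|A'|+|A''|\le w$.

Let $S^+$ be the set of sites whose signs are all positive. It has $2^{1-q}N$ elements.

**Lemma A.4.** *If $Q(\Phi)\le\omega\gamma$, then exactly one of $A'$ and $A''$ contains more than three quarters of $S^+$. If $Q(\Phi)=0$, it is $A'$.*

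*Proof.* **Step 1: Most neurons are witnesses.** By Lemma A.3, the average number of vacant sites over the pieces $T\in G$ is at most $2\gamma N$. By (1), the average number of idle neurons is at most $3\gamma N$. Call a neuron *regular* if it is idle for at most one tenth of $G$. At most $30\gamma N$ neurons are irregular.

Take a regular neuron, with $|u'|^2+|u''|^2=1$. For at least four fifths of $T\in G$, both vectors $u'\pm Tu''$ occupy sites. Averaging one such pair shows that $u'$ has norm at most $2\gamma$ outside some set $H$ of at most $2q$ coordinates.

Coordinate orbits have size at least $B$, so
$$\operatorname*{avg}_{T\in G}|(Tu'')_H|^2\le2q/B\le\gamma^2/2.$$
Hence there is a $T$ for which both $u'\pm Tu''$ occupy sites and $|(Tu'')_H|\le\gamma$.

Put $y'=u'_H$ and $y''=(Tu'')_{H^c}$. Each of $y'\pm y''$ has norm $1-O(\gamma)$, and so lies within $O(\gamma)$ of $\pm u_s$ for some site $s$. The two vectors have the same entrywise absolute values, so the site is the same for both. Thus one of $y',y''$ is $O(\gamma)$ and the other is $\pm u_s+O(\gamma)$. The implied constants here are absolute, so the neuron is a witness for a suitable $C_0$.

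On piece $T\in G$, a witness for $s\in A'$ can occupy only $s$, and a witness for $s\in A''$ can occupy only $Ts$. Write $U_T=S\setminus(A'\cup TA'')$. Every site in $U_T$ is vacant or occupied by an irregular neuron. Therefore
$$\operatorname*{avg}_{T\in G}|U_T|\le32\gamma N.\tag{7}$$

**Step 2: The shifted piece.** We need a bound on $|U_R|$ whose constant does not depend on $\lambda$. Let $P'$ contain one witness for each site of $A'$, and let $P''$ contain one for each site of $A''$. By (1) and (7), the set $P'''$ of remaining neurons has at most $33\gamma N$ elements.

Form the spaces $W_P$ on piece $R$. Each $s\in A'$ contributes at least $1-C\gamma^2$ to (4) for $P'$, and $|P'|=|A'|$. So at most $C\gamma^2N$ sites outside $A'$ satisfy $\operatorname{dist}(\xi_s,W_{P'})<\frac12$. The same holds for $P''$ and the sites outside $RA''$. For $P'''$, inequality (4) directly gives at most $C\gamma N$ such sites.

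Thus all but $C\gamma N$ sites of $U_R$ are $(3,\frac12)$-separated. Since $\mathcal E_R\le\gamma$, Lemma A.2 gives
$$|U_R|\le C\gamma N.\tag{8}$$

**Step 3: Expansion.** From $|A'|+|A''|\le(1+\gamma)N$ we obtain
$$|TA''\,\triangle\,(S\setminus A')|\le\gamma N+2|U_T|.$$
Applying this to two independent elements of $G$ and using (7) gives $\operatorname{avg}_{T\in G}|A''\triangle TA''|\le C\gamma N$. The triangle inequality and (8) then give
$$|A''\triangle(S\setminus A')|\le C\gamma N,\qquad|A''\triangle RA''|\le C\gamma N.\tag{9}$$

Round $A''$ to a $G$-invariant set $\hat A$ by taking the majority on each orbit. Since $\min(\theta,1-\theta)\le2\theta(1-\theta)$ on $[0,1]$,
$$|A''\triangle\hat A|\le\operatorname*{avg}_{T\in G}|A''\triangle TA''|\le C\gamma N.$$
Hence $|\hat A\triangle R\hat A|\le C\gamma N$.

For $s\in S^+$, membership in $\hat A$ depends only on the value $a(s_1)$. Call a value *selected* if its sites in $S^+$ belong to $\hat A$. Call an edge *mixed* if its cycle $\mathbb Z_{2\lambda}$ carries both selected and unselected values. Each mixed edge contributes at least $BK^{q-1}=|S^+|/(3m\lambda)$ sites to $\hat A\triangle R\hat A$. So there are at most $C\lambda\gamma m$ mixed edges.

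Let $U$ be the set of vertices $c$ for which $e_c$ is selected. Every edge leaving $U$ is mixed. By expansion, either $U$ or its complement has at most $C\lambda\gamma m$ vertices. Discard the mixed edges and the edges that touch this small set. The values on the remaining edges are all selected or all unselected.

It follows that the density of $A''$ in $S^+$ is within $C\lambda\gamma=C\lambda^{-1/2}$ of $0$ or $1$. Together with (9), this proves the first claim for large $\lambda$.

**Step 4: Zero loss.** If $Q(\Phi)=0$, then Lemma A.3 and (1) allow at most $2\gamma N$ idle neurons on piece $F$. We have $|Fu_s\cdot u_{s'}|\le1-1/q$ for all $s,s'$, so every witness for $A''$ is idle there. Hence $|A''|\le2\gamma N$, and the large set is $A'$. ∎

Both alternatives in Lemma A.4 are open conditions on $\Phi$, and $A''(\Theta)=S$. By connectedness of $[0,1]$,
$$\text{every path from }\Theta\text{ to a zero of }Q\text{ contains a point with }Q>\omega\gamma.\tag{10}$$

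#### A.2.4 The local minimum and the normalization

**Step 1: Making $\Theta$ a local minimum.** The function $NQ$ is a weighted sum of squared errors, with total weight at most $3$. For each of its inputs $(z,T^\top z,0,0)$, put
$$\Delta=f(T^\top z)-f(z),\qquad\zeta=(\sigma(2\Delta),\sigma(-2\Delta))\in\mathbb R^{2m}.$$
Replace this input by the four inputs
$$(z,T^\top z,0),\quad(-z,T^\top z,0),\quad(z,T^\top z,\zeta),\quad(-z,T^\top z,-\zeta).$$
Give each of them the original weight, and label them by $g_\Gamma$. Let $N\tilde Q$ be the new weighted error.

Since $f$ is even, the residuals of $\Theta$ on these inputs are $\Delta,\Delta,-\Delta,-\Delta$. Therefore
$$\tilde Q\ge Q,\qquad\tilde Q(\Gamma)=0,\qquad\tilde Q(\Theta)=4Q(\Theta)\le12\omega/\lambda^2.\tag{11}$$

The preactivations of $\Theta$ are the same on the four inputs, and they are nonzero by the choice of $X$. For every $\Phi$ near $\Theta$, the difference $g_\Phi-g_\Theta$ therefore agrees on these inputs with a single linear map. The first two inputs have the same sum as the last two. So the cross term with the residuals vanishes when the squared error is expanded, and $\tilde Q(\Phi)\ge\tilde Q(\Theta)$.

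**Step 2: Norms.** Let $\mathbf U$ have rows $u_s$, and let $\mathbf A$ have columns $a_s$. Let $\Lambda$ multiply block $j$ of $V$ by $\sqrt{|I_j|}$. Each of the $q$ column blocks of $\mathbf U\Lambda$ has orthogonal columns of norm $\sqrt{N/q}$, so $\|\mathbf U\Lambda\|\le\sqrt N$. The symmetric nonnegative matrix $\sum_{i\in I_1}a(i)a(i)^\top$ has all row sums equal to $3\lambda B=|I_1|/m$. Hence $\|\mathbf A\|\le\sqrt{N/m}$.

Put $\tau=\sqrt m/N$. Multiply $x'$ and $x''$ by $\Lambda^{-1}$, and multiply $x^\pm$ and the labels by $\tau$. This reparameterizes the landscape linearly and scales the loss. The layers that compute $f$ can now be taken to be $\mathbf U\Lambda/\sqrt N$ and $\sqrt{m/N}\,\mathbf A$, both of norm at most one.

The extra neurons of $\Gamma$ have weights $\pm1$. Splitting a neuron into $j$ copies, with incoming and outgoing weights divided by $\sqrt j$, preserves the spectral norms. So every layer has norm at most $3$. Divide each layer by $3$ and the labels by $9$. Now $\Theta,\Gamma\in\mathcal B_r$.

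**Step 3: Data weights.** The average of $|\Lambda^{-1}z|^2$ over $X$ is at most $2q$, and each $T$ preserves the blocks. The weighted sum of $|\tau\zeta|^2$ is $O(\tau^2NQ(\Theta))=O(1)$. So the weighted sum of squared input norms is at most a constant $Z=Z(q)$.

Let the $n$ samples have weights $\pi_i$. Multiply the $i$th input and label by $\sqrt{n\pi_i/Z}$. By homogeneity, this gives a normalized, unweighted dataset with
$$L^2=\frac{m}{81ZN}\,\tilde Q.$$
By (10) and (11), every path from $\Theta$ to a network of zero loss rises by at least
$$\frac{\sqrt\omega}{9\sqrt Z}\Big(\lambda^{-3/4}-\frac{\sqrt{12}}{\lambda}\Big)\sqrt{\frac mN}.$$
The bracket is positive for large $\lambda$, and $m/N\ge c_1r/w$. The bounds $d\le2r$ and $m\le r$ follow from (2). ∎

### A.3 Proof of Theorem 4.3

Let $\mu$ be the uniform measure on the shell $\{1\le|x|\le1+\delta/4\}\subset\mathbb R^r$. Put
$$\phi(x)=x_1^2/|x|^2,\qquad h(x)=\operatorname{sign}\sin(\kappa\phi(x)),$$
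where $\kappa$ will be large. Draw $(x',x'')$ from $\mu\otimes\mu$ conditioned on $h(x')=h(x'')$, and let $y$ be the common value. The conditioning event has probability at least $1/2$.

**Step 1: One missing direction hides the label.** Let $v=(v',v'')$ with $|v'|=|v''|=1$. Let $g:\mathbb R^{2r}\to[-1,1]$ be measurable and invariant under translation along $v$. The product of $y$ and the indicator of the conditioning event is $(h(x')+h(x''))/2$. Hence
$$|\mathbb E[yg]|\le\Big|\int g\,h(x')\,d\mu^{\otimes2}\Big|+\Big|\int g\,h(x'')\,d\mu^{\otimes2}\Big|.\tag{12}$$

The derivative
$$\partial_{v'}\phi(x)=2x_1\big(v'_1|x|^2-x_1\,v'\cdot x\big)/|x|^4$$
is nonzero almost everywhere, because $r\ge2$. By compactness, $\mu\{|\partial_{v'}\phi|\le\beta\}\to0$ as $\beta\to0$, uniformly in $v'$.

Consider a line parallel to $v$. The part of it on which both components lie in the shell and $|\partial_{v'}\phi(x')|>\beta$ is defined by polynomial inequalities of bounded degree. It is therefore a union of boundedly many intervals of bounded length. The function $\operatorname{sign}\sin$ has a bounded antiderivative. Integration by parts then bounds the integral of $h(x')$ over each interval by a constant times $1/(\kappa\beta^2)$. The function $g$ is constant on the line.

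Integrate over all such lines, and treat $x''$ in the same way. Choosing $\beta$ small and then $\kappa$ large makes (12) at most $\delta/4$, for all $v$ and $g$. Consequently
$$\mathbb E(g-y)^2\ge1-\delta/2.\tag{13}$$

**Step 2: The endpoints.** Finite sums $\sum_ic_i|u_i\cdot x|$ are dense among the even $L^2$ functions on the sphere, because the cosine transform is injective on them (Groemer, 1996). Since $h$ is even and 0-homogeneous, some such sum $f$ satisfies $\|f-h\|_{L^2(\mu)}\le\delta/3$. It uses $w_0(r,\delta)$ ReLU neurons.

Let $\Theta$ compute $f(x'')$ and let $\Gamma$ compute $f(x')$. Further layers carry $\sigma(f)$ and $\sigma(-f)$ on two neurons, and all unused weights are zero. Both networks lie in $\mathcal M_r$ and have population loss at most $\sqrt2\,\delta/3$. The product of their spectral norms is bounded in terms of $r$ and $\delta$.

**Step 3: Finite data.** A fixed ReLU architecture has finite pseudodimension (Bartlett et al., 2019). So the empirical squared errors of its outputs, clipped to $[-1,1]$, converge uniformly to their expectations. Clipping cannot increase the error. By (13), there is a finite sample on which $\Theta$ and $\Gamma$ have loss at most $\delta$, and every network invariant along some $v$ as in Step 1 has loss at least $1-\delta$.

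**Step 4: Every path misses such a direction.** Along a path in $\mathcal M_{2r-1}$, the first layer always has a nonzero kernel. Consider the times at which this kernel contains a unit vector with $|v'|\ge|v''|$, and the times at which it contains one with $|v'|\le|v''|$. These two sets are closed and cover $[0,1]$. The first contains $0$ and the second contains $1$, so they meet.

At a common time, the intermediate value theorem gives a nonzero kernel vector with $|v'|=|v''|$. By Step 3, the loss at that time is at least $1-\delta$.

Finally, halve the inputs and rescale the layers and labels. By homogeneity, this gives a normalized dataset with labels $\pm c$ and $\Theta,\Gamma\in\mathcal B_r$, where $c$ depends only on $r$ and $\delta$. ∎
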